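# THE LOSS ASKS FOR A DEFECT: A CUBIC HORIZON LAW FOR CROSS-ENTROPY MINIMISERS IN NON-EXPANSIVE LINEAR RECURRENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recurrent networks trained to track a finite group often fail on long words, although their class contains an exact solution. We ask whether perfect optimisation on unlimited data would remove the failure. We study global minimisers of the population cross-entropy on all prefixes of uniformly random words of length $L$, with weight decay $\lambda$ on the readout and initial state. The models are input-switched linear recurrences with orthogonal or non-expansive transitions, of any width at least the order of the group. We take $\lambda$ small and $L$ a large multiple of the period of the random walk. If the alphabet is a coset of a normal subgroup, every minimiser is exact. For every other generating set of every finite group, no minimiser is exact, and the shortest word it misreads has length $\Theta(L^3\log^2(1/\lambda))$. We compute the minimiser to leading order: it is the regular representation, without its trivial summand, perturbed by an explicit defect built from the walk's Green function. The cause is the class imbalance left by the first few positions. Dropping the first half of the positions from the loss makes the minimisers' horizon at least exponential in $L$, and reweighting the classes makes them exact.

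## 1 INTRODUCTION

Let an orthogonal linear recurrence count modulo 3. It reads $L$ random steps $\pm1$, predicts the running total after each, and pays cross-entropy plus a small weight decay $\lambda$ on its readout and initial state. Rotating a plane by $\pm2\pi/3$ solves the task at every length. Now give the model unlimited data, any width from 3 upwards and a perfect optimiser. It does rotate a single plane, but through the angle
$$\frac{2\pi}{3}-\frac{8\sqrt3/9+o(1)}{L^3\beta^2},$$
where $\beta\sim\log(1/\lambda)$ is its logit margin and $o(1)$ vanishes as $L$ and $\beta$ both grow. It misreads $(+1)^n$ at $n\approx0.68\,L^3\beta^2$.

The wrong angle has the lower loss. After one step the total cannot be 0, and averaged over positions the class 0 ends up rarer than the others by an amount of order $1/L$. Cross-entropy gains by moving the two frequent classes apart. An orthogonal recurrence can do that only by violating the relations of the group.

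Two recent results set up the problem. Anonymous (2027) ask which implementation of a group is selected by training, and find that the defining relations fail in the ordinarily trained linear models they measure. They explain this by the loss tolerating any error that fits inside the margin, and leave open whether the relations are recovered as margins grow. Chung et al. (2026) show that an affine recurrence cannot correct such errors once they are present. Neither determines what the objective prefers. For non-expansive linear recurrences we show that its minimisers obey the relations to a precision of order $L^{-3}\beta^{-2}$ and, outside one family of alphabets, violate them at that order.

**Contributions.** All results concern global minimisers at width at least $|G|$.

(i) **A sharp horizon** (§3). Let $\lambda$ be small and $L$ a large multiple of the period. Unless the alphabet is a coset of a normal subgroup, every minimiser has worst-case horizon $\Theta(L^3\log^2(1/\lambda))$. Uniformly random words of that length are misread with probability only $O(L^{-1/2})$.

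(ii) **The selected model** (§3). In the same regime we give the defect, and its advantage in loss over every exact model, with their leading constants.

(iii) **The mechanism** (§4). Near class balance, an exact identity writes the loss as that of the best exact model, plus non-negative terms, plus one term driven by the imbalance.

(iv) **Two repairs** (§5). For small $\lambda$ and large $L$, supervising only the later positions gives an exponential horizon. Class weights give exactness, even on a finite sample, provided it covers the Cayley graph.

**Scope.** The recurrences have no additive input term. We characterise the optimum of the objective, and do not claim that gradient descent reaches it.

## 2 SETUP AND NOTATION

**Task and models.** Let $G$ be a finite group of order $m\ge2$ with identity $1$, and let $\Sigma\subseteq G$ be a generating set of $k$ letters. A word $u=s_1\cdots s_t$ has label $y(u)\in G$, the product of its letters. A model has states $h_u=A_{s_t}\cdots A_{s_1}h_0\in\mathbb R^H$ and logits $Wh_u+b$. We assume $H\ge m$. The transitions range over one of three classes: $SO(H)$, $O(H)$, or all matrices of operator norm at most 1.

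A model is *exact* if $h_u$ depends only on $y(u)$. It *misreads* $u$ if the logit of $y(u)$ is not strictly the largest. Its *horizon* is the length of the shortest word it misreads.

**The loss.** For a distribution $\mathsf p$ on words of length at most $L$, let
$$\mathcal L=\mathbb E_{u\sim\mathsf p}\,\mathrm{CE}\big(Wh_u+b,\,y(u)\big)+\frac\lambda2\big(\|W\|^2+\|h_0\|^2\big).\tag{1}$$
Matrix norms are Frobenius norms unless stated. The *standard loss* draws $t$ uniformly from $\{1,\dots,L\}$ and then $t$ independent uniform letters. Let $p_y$ be the probability of class $y$. Minimisers exist when every $p_y$ is positive. Write $\mathcal L_{\rm ex}$ for the least loss of an exact model, and for $0<\lambda<m^{-1/2}$ put
$$\beta=\log\big(\sqrt m/\lambda-m+1\big),\qquad \gamma=\frac{\lambda}{\sqrt m}=\frac1{e^\beta+m-1}.$$

**The simplex representation.** Let $E\subset\mathbb R^G$ be the space of vectors with sum zero, and let $f_g=e_g-\mathbf 1/m$. Define orthogonal maps on $E$ by $\rho_sf_g=f_{gs}$. Then $\sum_gf_gf_g^\top=I$ on $E$. For an operator $F$ on $E$ and a vector $\xi\in\mathbb R^G$, put
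$$\mathrm{Av}\,F=\frac1m\sum_g\rho_g^\top F\rho_g,\qquad \mathrm{skew}\,F=\frac{F-F^\top}2,\qquad\Lambda(\xi)=\sum_g\xi_gf_gf_g^\top .$$
Families indexed by letters carry the inner product $\langle X,X'\rangle=\frac1k\sum_s\langle X_s,X_s'\rangle$.

**The walk.** Let $T=\frac1k\sum_{s\in\Sigma}\rho_s$. Let $G_0$ be the smallest normal subgroup with $\Sigma$ inside one of its cosets. The quotient $G/G_0$ is cyclic, and its order $q$ is the *period*. Split $E=E_0\oplus E_1$, where $E_1$ consists of the vectors constant on cosets of $G_0$ and $E_0$ of those summing to zero on each coset. Both spaces are $\rho$-invariant.

The operator $I-T$ is invertible on $E$, and $T^q=I$ on $E_1$. On $E_0$ the spectral radius of $T$ is below 1, since an eigenvector with unimodular eigenvalue would span a character constant on $\Sigma$. Moreover $T$ vanishes on $E_0$ exactly when $\Sigma$ is a whole coset of $G_0$.

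Let $\phi$ be the $E_0$-component of $f_1$, and put
$$d=(I-T)^{-1}\phi,\qquad v=Td,\qquad x=(I-T^\top)^{-1}v .$$
Here $d$ is the Green function of the walk, and $v$ measures the imbalance. For the standard loss with $q\mid L$,
$$p=\frac{\mathbf 1}m+\frac1L\sum_{t=1}^LT^tf_1=\frac{\mathbf 1}m+\frac vL+O(L^{-2}).\tag{2}$$
Finally define
$$Z=\lim_{L\to\infty,\ q\mid L}\ \sum_{i,j\ge0,\ i+j<L}(T^\top)^iv\,(T^jf_1)^\top,\qquad D_s=\mathrm{skew}\big((T-\rho_s)^\top Z\big).\tag{3}$$
Summing over $j$ first shows that the limit exists, that convergence is exponential, and that $Z$ agrees with $xd^\top$ on $E_0$. For $q=1$ we simply have $Z=xd^\top$. Note that $\sum_sD_s=0$.

## 3 WHICH MODEL DOES THE LOSS SELECT?

**Theorem 1** (cubic horizon law; proof in Appendices B and E). *Consider the standard loss with $q\mid L$, at any width $H\ge m$ and in any of the three classes.*

*(a) If $\Sigma$ is a coset of a normal subgroup, $L\ge2q$ and $\lambda<m^{-1/2}$, every minimiser is exact and has infinite horizon.*

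*(b) Otherwise there are $c,C,L_0,\lambda_0>0$, depending only on $(G,\Sigma)$, such that for all $L\ge L_0$ and $0<\lambda\le\lambda_0$ every minimiser is inexact and satisfies*
$$c\,L^3\beta^2\ \le\ \text{horizon}\ \le\ C\,L^3\beta^2 .$$
*The upper bound is witnessed by a word $w_1^{n_1}\cdots w_r^{n_r}$, where the $w_i$ spell the identity and depend only on $(G,\Sigma)$. A uniformly random word of length $n$ is misread with probability at most $Cn/(L^{7/2}\beta^2)$.*

Case (a) includes the alphabet $\Sigma=G$, and the Klein four-group on two generators. Case (b) includes $\mathbb Z_6$ on $\{a,a^{-1}\}$ and every non-abelian group on two generators, $A_5$ among them. Indeed, two letters fill a coset only if $|G_0|=2$, and then $G$ is abelian.

Extra width does not change the law. Letting $\lambda\to0$ does recover the relations, but slowly: to double the horizon's leading scale one must raise $\lambda$ to the power $\sqrt2$.

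The law follows from a description of the minimiser.

**Theorem 2** (the selected defect; proof in Appendices D and E). *In case (b), $D\neq0$. For every minimiser, the row space of $W$ has dimension $m-1$, contains $h_0$ and is invariant under the transitions. It can be identified isometrically with $E$ so that*
$$A_s|_E=\rho_s\exp\Big(\frac{4m^2}{L^3\beta^2}\big(D_s+o(1)\big)\Big),\qquad \mathcal L_{\rm ex}-\min\mathcal L=\big(1+o(1)\big)\frac{4m^{5/2}\lambda}{L^5\beta^2}\|D\|^2 .$$
*Here $o(1)\to0$ as $\min(L,\beta)\to\infty$, uniformly in the width and the minimiser.*

For the example of §1, $T=-\frac12I$ and $Z=-\frac4{27}f_1f_1^\top$. Hence $D_\pm=\mp\frac{2\sqrt3}{81}J$, with $J$ the quarter turn, which gives the stated angle.

**Remark 1** (exactness is not stable). In case (b), the best exact model constructed in Appendix A is not a stationary point: by (13), the loss decreases to first order along $D$. Gradient flow started there falls below $\mathcal L_{\rm ex}$, so it is never exact again.

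## 4 IMBALANCE AGAINST DRIFT

Replace $W,h_0,b$ by $m^{-1/4}\beta^{1/2}W$, $m^{1/4}\beta^{1/2}h_0$ and $\beta b$. In these units, which we use from now on, the logits are $z_u=\beta(Wh_u+b)$ and the penalty is $\frac{\gamma\beta}2(\|W\|^2+m\|h_0\|^2)$. Centring the rows of $W$ and the entries of $b$ changes no probability and does not raise the penalty. So we assume that $W$ maps into $E$, as it must at a minimiser, and that $b\in E$.

Write $\mathbb E_y$ for expectation given $y(u)=y$, and put
$$\bar h_y=\mathbb E_yh_u,\qquad \bar H=\sum_y\bar h_yf_y^\top,\qquad K=\bar H^\top\bar H,\qquad V=\sum_y\mathbb E_y\|h_u-\bar h_y\|^2 .$$
Thus $K$ is the centred Gram matrix of the class means and $V$ is the spread within classes. Let $\iota=\|p-\mathbf 1/m\|$.

**Proposition 1** (the loss relative to the best exact model; proof in Appendix A). *Let $\mathsf p$ be any training distribution. Suppose that $\iota$ and $1/\beta$ are small enough in terms of $G$, or that $\iota=0$. There are an operator $Q$ on $E$, vectors $z_y^*\in E$, and convex functions $B_y\ge0$ on $E$ vanishing only at $0$, such that every orthogonal model of any width satisfies*
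$$\mathcal J:=\frac{\mathcal L-\mathcal L_{\rm ex}}\gamma=\sum_y\mathbb E_yB_y(z_u-z_y^*)+\frac\beta2\Big[V+\|W-Q\bar H^\top\|^2+\frac1m\Big\|\sum_y\bar h_y\Big\|^2\Big]+\frac\beta2\langle\Gamma,K\rangle .\tag{4}$$
*The operator $\Gamma=I-Q^\top Q$ has $\mathrm{Av}\,\Gamma=0$, and*
$$\beta\,\Gamma=-\kappa\,\Lambda(p-\mathbf 1/m)+O(\iota^2),\qquad\kappa=2m+O(1/\beta).\tag{5}$$

Only the last term of (4) can be negative. It vanishes for an exact model, whose $K$ commutes with $\rho$. A model can therefore beat every exact one only by distorting the geometry of its class means, and the imbalance sets the reward for doing so.

**Counting the powers.** Perturb the transitions to $\rho_se^{X_s}$ with $\sum_sX_s=0$. The exponent 3 then has three sources.

- By (2) and (5), the reward per unit of distortion is of order $1/L$.
- The distortion is only of order $\|X\|/L$. At late positions the walk has forgotten its start, and the defect merely rotates all class means together.
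- The defect accumulates as a martingale, so $V\approx L\|X\|^2/2$. Cross-entropy charges $\beta^2/(2m)$ per unit of $V$.

The appendices make this precise in the form
$$\mathcal J\approx\frac{\beta^2L}{4m}\|X\|^2-\frac{2m}{L^2}\langle X,D\rangle .$$
They also show that other directions, including extra dimensions and a systematic drift, do no better, and that the resulting defect does lead to errors. The last point needs proof, since a defect confined to a small subrepresentation could be harmless.

## 5 REMOVING THE INCENTIVE

The mechanism suggests two changes to the loss. Neither uses a presentation of the group. Say that $\mathsf p$ *covers the Cayley graph* if, for every $g\in G$ and $s\in\Sigma$, its support contains words $u$ and $us$ with $y(u)=g$.

**Theorem 3** (balanced and delayed supervision; proof in Appendix B). *Let $H\ge m$, in any of the three classes.*

*(a) Suppose that $\mathsf p$ covers the Cayley graph and gives every class mass $1/m$, and that $\lambda<m^{-1/2}$. Then every minimiser is exact and has infinite horizon.*

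*(b) Let $\mathsf p$ be the standard distribution restricted to positions $L/2<t\le L$, with $2q\mid L$. For $L$ large and $\lambda$ small in terms of $(G,\Sigma)$, every minimiser has horizon at least $\beta e^{cL}$, where $c>0$ depends only on $(G,\Sigma)$.*

Part (a) applies to a finite sample with inverse-frequency class weights. Part (b) shows that discarding half of the labels can raise the optimum's horizon from cubic to exponential.

## 6 RELATED WORK

**State tracking and length generalisation.** Input-switched recurrences go back at least to Foerster et al. (2017). Merrill et al. (2024) and Grazzi et al. (2025) study which groups such models can express. The closest work is Anonymous (2027), whose task and orthogonal architecture we use. They bound the accumulation of a given defect, and our lower bound on the horizon uses the same telescoping. We determine the defect itself and prove a matching upper bound.

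Other work improves extrapolation by penalising relations (Laird et al., 2024), varying initial states (Buitrago & Gu, 2025), removing the additive input (Howe, 2026) or rounding transitions (Shikder et al., 2026). Morwani et al. (2024) and He et al. (2026) prove that feedforward networks on group tasks select representation-theoretic features, and Marchetti et al. (2026) analyse sequential composition. We know of no earlier matching bounds on the horizon of a loss minimiser for group tracking.

**Neural collapse and imbalance.** With balanced classes and free features, regularised cross-entropy is minimised by a regular simplex (Papyan et al., 2020; Zhu et al., 2021). Imbalance distorts that simplex (Fang et al., 2021; Thrampoulidis et al., 2022). Proposition 1 uses the standard device of this literature, linearising the loss and completing a square, and Theorem 3(a) is a short consequence of balanced collapse. With free features the classes can move while each remains a point. Here the states share their transitions, so a class can move only by spreading, and that conflict produces the horizon. Our separation of a defect into drift, martingale and change of basis follows Gordin (1969).

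## 7 LIMITATIONS AND CONCLUSION

Theorems 1(b) and 2 concern the population loss, and we have not computed $L_0$ or $\lambda_0$. Weight decay acts only on $W$ and $h_0$. We do not treat affine or nonlinear recurrences, or widths below $|G|$. For random words we prove a lower bound on the horizon and do not determine its exponent. The ordinarily trained networks of Anonymous (2027) have far larger defects than our minimisers, so our results do not account for their observed horizons.

Within this setting, perfect optimisation extrapolates from length $L$ to length of order $L^3\log^2(1/\lambda)$. Unless the alphabet is a coset of a normal subgroup, it goes no further. The obstacle is the class imbalance in the objective, and reweighting removes it.

## A THE LOSS IDENTITY

Throughout the appendices, constants never depend on $H$, $L$ or $\lambda$.

**Reduction to orthogonal models.** Given contractions $A_s$, use the dilation of Egerváry (1954) on $(\mathbb R^H)^{L+1}$:
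$$(\xi_0,\dots,\xi_L)\mapsto\big(A_s\xi_0+(I-A_sA_s^\top)^{1/2}\xi_L,\ \ (I-A_s^\top A_s)^{1/2}\xi_0-A_s^\top\xi_L,\ \ \xi_1,\dots,\xi_{L-1}\big).$$
These maps are orthogonal. With $h_0$ and $W$ placed in the first block, the dilated model has the same logits on words of length at most $L$, and so the same loss. The states of an exact model all have the same norm, because each is reachable from every other. Its dilation is therefore exact.

Conversely, since $H\ge m$, any orthogonal model on $E$ can be padded into each of the three classes. So every minimiser is, or dilates to, an orthogonal model whose loss is at most that of every orthogonal model on $E$. This is the only property of minimisers that we use. Our conclusions concern the row space of $W$, which lies in the first block, and so they pass back to the original model.

**A reference model.** For $Q$ near $I$ write $Q_{gy}=\langle f_g,Qf_y\rangle$, and let
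$$\pi_y=e_y-\frac\gamma{p_y}Qf_y .$$
This is a positive probability vector. Its centred logits are $z_y^*=\beta f_y+\psi_y$, where
$$\psi_y=\sum_{g\ne y}\log\Big(\frac{-Q_{gy}}{p_y}\Big)f_g+\log\Big(\frac{1-\gamma Q_{yy}/p_y}{1-\gamma(m-1)}\Big)f_y .$$
We choose $Q$ to solve
$$Q=FR^{-2},\qquad F=I+\eta\sum_y\psi_yf_y^\top,\qquad R=\big(\mathrm{Av}\,F^\top F\big)^{1/4},\tag{6}$$
with $\eta=1/\beta$.

Treat $p,\gamma,\eta$ as independent parameters near $(\mathbf 1/m,0,0)$. The right side of (6) is analytic, and equals $I$ when $\eta=0$. The implicit function theorem gives a unique analytic solution near $I$. This solution equals $I$ whenever $\eta=0$ or $p=\mathbf 1/m$. Hence $Q-I$ is its part linear in $p-\mathbf 1/m$, plus $O(\iota^2/\beta)$. When $\iota=0$, the choice $Q=R=I$ solves (6) for every $\beta>0$.

To find the linear part, differentiate at $(Q,p)=(I,\mathbf 1/m)$:
$$\dot\psi_y=-m\dot Qf_y+(c_1\dot Q_{yy}+c_2\dot p_y)f_y,\qquad c_1,c_2=m+O(\gamma).$$
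So (6) linearises to
$$\dot F=\eta\big[-m\dot Q+\Lambda(c_1\,\mathrm{diag}\,\dot Q+c_2\dot p)\big],\qquad \dot Q=\dot F-\tfrac12\mathrm{Av}(\dot F+\dot F^\top).$$
For $\xi\in E$ we have
$$\Lambda(\xi)f_y=\xi_yf_y-\xi/m,\qquad \mathrm{diag}\,\Lambda(\xi)=(1-2/m)\xi,\qquad\mathrm{Av}\,\Lambda(\xi)=0.\tag{7}$$
The solution is therefore $\dot Q=\eta\,(m+O(\eta+\gamma))\Lambda(\dot p)$, with a scalar coefficient. This proves (5). Since $R$ commutes with $\rho$, (6) also gives $\mathrm{Av}(Q^\top Q)=I$.

The *reference model* on $E$ has
$$A_s=\rho_s,\qquad h_0=Rf_1,\qquad W=QR,\qquad b=\frac1{m\beta}\sum_y\psi_y .$$
It is exact, with states $Rf_y$ and logits $z_y^*$. Each of $Q-I$, $R-I$ and $z_y^*/\beta-f_y$ is $O(\iota/\beta)$.

*Proof of Proposition 1.* Define
$$B_y(\zeta)=\frac{p_y}\gamma\Big[\log\sum_g\pi_{yg}e^{\zeta_g}-\sum_g\pi_{yg}\zeta_g\Big].$$
Expanding the cross-entropy at $z_y^*$ gives the exact formula
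$$p_y\,\mathrm{CE}(z,y)=\text{const}-\gamma\langle Qf_y,z\rangle+\gamma B_y(z-z_y^*).$$
We have $\sum_yQf_y=0$, and orthogonality gives $m\|h_0\|^2=\sum_y\mathbb E_y\|h_u\|^2$. So, up to a constant, $\mathcal L/\gamma$ equals
$$\sum_y\mathbb E_y\Big[B_y(z_u-z_y^*)-\beta\langle W^\top Qf_y,h_u\rangle+\frac\beta2\|h_u\|^2\Big]+\frac\beta2\|W\|^2 .\tag{8}$$
Substitute $\sum_y\mathbb E_y\|h_u\|^2=V+\|\bar H\|^2+\frac1m\|\sum_y\bar h_y\|^2$ and complete the square in $W$. This turns (8) into the right side of (4).

For an exact orthogonal model, $A_s\bar H=\bar H\rho_s$. Then $K$ commutes with $\rho$, so $\langle\Gamma,K\rangle=0$ and (8) is non-negative. For the reference model every term of (4) vanishes. The constant is therefore $\mathcal L_{\rm ex}/\gamma$. ∎

**Curvature.** The Hessian of $B_y$ at $\zeta$ is $p_y/\gamma$ times the covariance of $\pi_y$ tilted by $\zeta$. For $\zeta$ in a fixed bounded set and $\xi\in E$, this gives
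$$\nabla^2B_y(\zeta)[\xi,\xi]=\frac{1+O(1/\beta)}m\sum_ge^{\zeta_g-\zeta_y}(\xi_g-\xi_y)^2,\qquad\sum_g(\xi_g-\xi_y)^2=\|\xi\|^2+m\xi_y^2.\tag{9}$$
For large $\beta$, the functions $B_y$ are thus uniformly smooth and strongly convex on bounded sets. By convexity, $B_y(\zeta)\ge c\min(\|\zeta\|^2,\|\zeta\|)$ on all of $E$.

## B LOCALISING THE MINIMISERS

Define the coverage
$$\omega=\min_{g,s}\sum_{u:\,y(u)=g}\min\big(\mathsf p(u),\mathsf p(us)\big).$$
Since $A_s\bar h_g-\bar h_{gs}=A_s(\bar h_g-h_u)+(h_{us}-\bar h_{gs})$, squaring and summing with these weights gives
$$\omega\,\|A_s\bar h_g-\bar h_{gs}\|^2\le4V.\tag{10}$$
For the standard distribution and for that of Theorem 3(b), $\omega\ge1/(2mk)$ when $L$ is large.

**Lemma 1.** *Suppose that $\omega\ge1/(2mk)$, that $\beta$ is large, and that $\iota\le\beta\sigma$ with $\beta\sigma$ small. In every orthogonal model with $\mathcal J\le0$, the row space of $W$ can be identified isometrically with $E$ so that*
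$$\sqrt V,\quad W|_E-I,\quad b,\quad\bar h_y-f_y,\quad(A_s-\rho_s)|_E$$
*are all $O(\sigma)$. Moreover $\sum_y\mathbb E_yB_y=O(\beta\sigma^2)$, and every word $u$ satisfies*
$$\|h_u-f_{y(u)}\|\le C\sigma(L+|u|).\tag{11}$$

*Proof.* The reference model has loss $O(\gamma\beta)$, so $W$ and $h_0$ are bounded. By (10), $A_s\bar H-\bar H\rho_s=O(\sqrt V)$. Hence $K-\rho_s^\top K\rho_s=O(\sqrt V)$ for each letter, and $K-\mathrm{Av}K=O(\sqrt V)$.

Since $\Gamma=O(\sigma)$ and $\mathrm{Av}\,\Gamma=0$, the last term of (4) is at least $-C\beta\sigma\sqrt V$. It follows that $V=O(\sigma^2)$ and that each non-negative term of (4) is $O(\beta\sigma^2)$.

In particular, $W=\bar H^\top+O(\sigma)$ and $\sum_y\bar h_y=O(\sigma)$. Jensen's inequality and the lower bound on $B_y$ give $W\bar h_y+b=f_y+O(\sigma)$. So $W\bar H=I+O(\sigma)$, and therefore $WW^\top=I+O(\sigma)$.

Identify the row space with $E$ through the polar decomposition of $W$. The bounds on $W$, $\bar h_y$ and $b$ follow, and (10) gives the bound on $A_s$.

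Write $A_u$ for the product of the transitions along $u$. Telescoping gives $A_uf_1=f_{y(u)}+O(\sigma|u|)$. Some training word has $h_u=f_{y(u)}+O(\sigma)$, so $h_0=f_1+O(\sigma L)$. This proves (11). ∎

The last telescoping uses only $\|A_s\|_{\rm op}\le1$ and the bounds on $h_0$ and $A_s|_E$. So (11) also holds for a model whose dilation satisfies the lemma.

*Proof of Theorems 3 and 1(a).* For Theorem 3(a), $\Gamma=0$, so every term of (4) vanishes at a minimiser. Then $\bar h_y=W^\top f_y$ lies in the row space, and (10) gives $A_s\bar h_g=\bar h_{gs}$. Since $V=0$ and the orthogonal transitions are invertible, $h_0=\bar h_1$. Every word therefore has state $\bar h_{y(u)}$ and logits $\beta f_{y(u)}$.

Under the hypotheses of Theorem 1(a), the walk is uniform on one coset at each position, and each coset occurs $L/q\ge2$ times. The classes are balanced and the Cayley graph is covered, so Theorem 3(a) applies.

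For Theorem 3(b), $p-\mathbf 1/m=\frac2L\sum_{L/2<t\le L}T^t\phi$ is exponentially small. Apply (11) with $\sigma=e^{-c'L}/\beta$. The horizon is at least $c/\sigma-L$, which is at least $\beta e^{c'L/2}$ for large $L$. ∎

From now on we use the standard loss in case (b), with $L$ and $\beta$ large, and take $\sigma=C/(L\beta)$.

**Lemma 2.** *For every minimiser, $E$ contains $h_0$ and is invariant under every $A_s$.*

*Proof.* Let $P$ project onto $E$, let $P^\perp=I-P$, and put $\tau^2=\sum_y\mathbb E_y\|P^\perp h_u\|^2$. By Lemma 1, $\tau=O(\sigma)$.

Fix $g$ and $s$. By coverage and Markov's inequality, some word $u$ with $y(u)=g$ satisfies
$$h_u=f_g+O(\sigma),\qquad P^\perp h_u=O(\tau),\qquad P^\perp h_{us}=O(\tau).$$
Then $P^\perp A_sPh_u=O(\tau)$. The $f_g$ span $E$ and $\sigma$ is small, so $P^\perp A_sP=O(\tau)$. The two off-diagonal blocks of an orthogonal matrix have equal Frobenius norms, so $PA_sP^\perp=O(\tau)$ as well. Running backwards along $u$ gives $P^\perp h_0=O(L\tau)$. It remains to show that $\tau=0$.

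Build a competitor on $E$ with the same $W$ and $b$. Take $h_0'=Ph_0$, and let $A_s'$ be the orthogonal polar factor of $PA_sP$. Then $A_s'=PA_sP+O(\tau^2)$, so
$$\|h'_{us}-Ph_{us}\|\le\|h'_u-Ph_u\|+C\tau^2+C\tau\|P^\perp h_u\| .$$
Sum over at most $L$ steps. The inequalities of Minkowski and Cauchy–Schwarz show that $h_u'-Ph_u$ has $L^2$ norm $O(L\tau^2)$.

By (11), the vectors $z_u-z_y^*$ are uniformly bounded on training words. The same telescoping applies to the competitor, so (9) holds between the two models. Replacing $h_u$ by $Ph_u$ in (8) lowers it by exactly $\beta\tau^2/2$. At $Ph_u$, the gradient of the bracket in (8) is
$$\beta W^\top\nabla B_y+\beta\,(Ph_u-W^\top Qf_y).$$
By Lemma 1 and $\|\nabla B_y\|^2\le CB_y$, its $L^2$ norm is $O(\beta^{3/2}\sigma)$. The Hessian is $O(\beta^2)$. The competitor's value $\mathcal J'$ therefore satisfies
$$\mathcal J'-\mathcal J\le-\frac\beta2\tau^2+C\beta^{3/2}\sigma L\tau^2+C\beta^2L^2\tau^4\le\Big(-\frac\beta2+C\sqrt\beta\Big)\tau^2 .$$
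For large $\beta$, minimality forces $\tau=0$. ∎

## C A DEFECT ALONG RANDOM WORDS

Let $s_1,s_2,\dots$ be uniform letters, with partial products $y_j$ of law $P_j$. Let $X_s$ be skew operators on $E$ with $\sum_sX_s=0$, and let $\mu$ be a skew operator commuting with $\rho$. Put
$$M_t=\sum_{j=1}^t\rho_{y_{j-1}}^\top X_{s_j}\rho_{y_{j-1}},\qquad S_t=t\mu+M_t .$$
The process $M_t$ is a martingale. The expectation $\mathbb E_y$ includes the uniform position $t$. We use repeatedly that $\sum_{j<t}P_j=t\mathbf 1/m+O(1)$.

**Lemma 3.** *There are skew operators $\Omega$ and $\Delta_y$ such that:*

*(i) $\mathbb E_yS_t=\rho_y^\top\Omega\rho_y+\Delta_y$, with $\Omega=O(\|X\|+L\|\mu\|)$ and $\Delta_y=O(\|X\|/L+\|\mu\|)$;*

*(ii) $\sum_y\mathbb E_y\|(S_t-\mathbb E_yS_t)f_1\|^2=(1+O(1/L))\big(\frac L2\|X\|^2+\frac{L^2}{12}\|\mu\|^2\big)$;*

*(iii) $\big\langle v,\sum_y\rho_y\Delta_yf_1\big\rangle=-\frac mL\langle X,D\rangle+O(\|X\|/L^2+\|\mu\|/L)$.*

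*Proof.* (i) Let $\Phi_t(y)=\mathbb E[1_{y_t=y}M_t]$, and let $T$ act on functions of $y$ by $(T\Phi)(y)=\frac1k\sum_s\Phi(ys^{-1})$. Then
$$\Phi_{t+1}=T\Phi_t+\mathcal S(P_t),\qquad\mathcal S(P)(y)=\frac1k\sum_sP(ys^{-1})\,\rho_{ys^{-1}}^\top X_s\rho_{ys^{-1}} .$$
Since $\sum_sX_s=0$, the function $\mathcal S(P)$ sums to zero on each coset of $G_0$. On such functions the powers of $T$ decay geometrically, so $\Phi_t=O(\|X\|)$. Averaging the recursion gives
$$(I-T)\,\frac1L\sum_{t=1}^L\Phi_t=\mathcal S(\mathbf 1/m)+O(\|X\|/L).$$
The functions $y\mapsto\rho_y^\top\Omega\rho_y$ with $\Omega$ skew and with sum zero form a $T$-invariant space. It contains $\mathcal S(\mathbf 1/m)$. Inverting $I-T$ and dividing by $p_y$, we obtain
$$\mathbb E_yM_t=\rho_y^\top\Omega_0\rho_y+O(\|X\|/L),\qquad\Omega_0=O(\|X\|)\text{ skew}.$$

Next, $\frac1L\sum_{t\le L}tP_t=\frac{L+1}{2m}\mathbf 1+\chi+O(1/L)$, where $\chi=\frac1L\sum_{t\le L}tT^t(f_1-\phi)$ lies in $E_1$. Summation by parts shows that $\chi$ is bounded. Dividing by (2) gives
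$$\mathbb E_yt=\frac{L+1}2-\frac m2v_y+m\chi_y+O(1/L).$$
Take $\Omega=\Omega_0+\frac{L+1}2\mu$.

(ii) We have $\|\mu f_1\|^2=\|\mu\|^2/m$ and $\sum_g\|X_sf_g\|^2=\|X_s\|^2$. Since martingale increments are orthogonal, the total variance of $S_tf_1$ is
$$\frac{L^2-1}{12m}\|\mu\|^2+\Big(\frac L{2m}+O(1)\Big)\|X\|^2 .$$
By the formulas in (i), the variance between classes is $O(\|X\|^2+\|\mu\|^2)$. Subtract it and use $p_y=(1+O(1/L))/m$.

(iii) Since $\sum_y\Omega f_y=0$, we may replace $\Delta_y$ by $\mathbb E_yS_t$. The drift contributes
$$\big\langle v,\ \mu\big(-\tfrac m2v+m\chi\big)\big\rangle+O(\|\mu\|/L).$$
The inner product vanishes, because $\mu$ is skew, $\mu$ preserves $E_1$, and $v\in E_0$.

For the martingale, insert $1=mp_y-mv_y/L+O(L^{-2})$ to get
$$\sum_y\rho_y(\mathbb E_yM_t)f_1=\frac mL\sum_{t=1}^L\mathbb E[\rho_{y_t}M_t]f_1-\frac mL\Omega_0v+O(\|X\|/L^2).$$
The middle term is orthogonal to $v$. Independence of the letters gives
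$$\mathbb E[\rho_{y_t}M_t]=\sum_{i+j=t-1}T^i\Big(\frac1k\sum_s\rho_sX_s\Big)T^j .$$
By (3), the first term therefore pairs with $v$ to give $\frac m{Lk}\sum_s\langle X_s,\rho_s^\top Z\rangle$, up to an exponentially small multiple of $\|X\|$. Since the $X_s$ are skew and sum to zero, this equals $-\frac mL\langle X,D\rangle$. ∎

## D THE LEADING TERM OF THE MINIMISER

We prove Theorem 2 here, deferring $D\ne0$ to Appendix E.

**Choosing the basis.** By Lemmas 1 and 2, a minimiser acts on $E$ by $A_s=\rho_se^{Y_s}$, with $Y_s=O(\sigma)$ skew. Conjugating by $e^\Theta$ changes $\frac1k\sum_sY_s$, to first order, by
$$\Theta-\frac1k\sum_s\rho_s^\top\Theta\rho_s .$$
This linear map is invertible on the skew operators with $\mathrm{Av}\,\Theta=0$. By the implicit function theorem, a conjugation with $\Theta=O(\sigma)$ makes $\mu:=\frac1k\sum_sY_s$ commute with $\rho$. The estimates of Lemma 1 are preserved. Put
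$$X_s=Y_s-\mu,\qquad N^2=L\|X\|^2+L^2\|\mu\|^2 .$$
Note that $L\|Y\|\le\min(C/\beta,\sqrt L\,N)$.

**The spread within classes.** Let $U_t=\rho_{y_t}^\top A_{s_t}\cdots A_{s_1}$. Then
$$U_t=\exp\big(\rho_{y_{t-1}}^\top Y_{s_t}\rho_{y_{t-1}}\big)U_{t-1},$$
and summing the increments gives
$$\max_{t\le L}\|U_t-I-S_t\|_{L^2}\le CL\|Y\|\Big(\max_{t\le L}\|U_t-I\|_{L^2}+\|Y\|\Big).$$
Since $\|S_t\|_{L^2}\le N$ and $L\|Y\|$ is small, the left side is $O(L\|Y\|N)$. Thus
$$h_u=\rho_y(h_0+S_th_0)+O(L\|Y\|N)\quad\text{in }L^2.\tag{12}$$
By (11), $h_0=f_1+O(1/\beta)$. Lemma 3(ii) now gives
$$V=(1+o(1))\Big(\frac L2\|X\|^2+\frac{L^2}{12}\|\mu\|^2\Big).$$

In particular $N=O(\sigma)$. Taking class means in (12) improves the estimate on $h_0$ to $f_1+O(\sigma)$. On every training word we then have
$$z_u-z_y^*=O(\beta\sigma+\beta L\|Y\|)=O(L^{-1/2}).$$
On this range, (9) shows that $B_y$ is strongly convex with modulus $(1-o(1))/m$. Hence
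$$\sum_y\mathbb E_yB_y\ge(1-o(1))\frac{\beta^2}{2m}V .$$

**The reward.** By (12) and Lemma 3(i),
$$\bar h_y=(I+\Omega)\rho_yh_0+\rho_y\Delta_yh_0+O(\sqrt L\,N^2).$$
The operator $\Omega$ is skew and of size $O(N)$, so it drops out of inner products to first order:
$$\langle\bar h_y,\bar h_g\rangle=\langle\rho_yh_0,\rho_gh_0\rangle+\langle\rho_y\Delta_yh_0,\rho_gh_0\rangle+\langle\rho_yh_0,\rho_g\Delta_gh_0\rangle+O(\sqrt L\,N^2).$$
The first term is invariant under $(y,g)\mapsto(ys,gs)$, so it pairs to zero with $\Gamma$. By (2) and (5), $\beta\Gamma=-\frac\kappa L\Lambda(v)+O(L^{-2})$. Using $h_0=f_1+O(1/L)$, we get
$$\frac\beta2\langle\Gamma,K\rangle=-\frac\kappa L\sum_y\langle\rho_y\Delta_yf_1,\Lambda(v)f_y\rangle+O\Big(\frac{\max_y\|\Delta_y\|}{L^2}+N^2\Big).$$
Apply (7). The terms $v_yf_y$ contribute nothing, because $\Delta_y$ is skew. Lemma 3(iii) evaluates what remains:
$$\frac\beta2\langle\Gamma,K\rangle=-\frac\kappa{L^2}\langle X,D\rangle+O\Big(\frac{\|X\|}{L^3}+\frac{\|\mu\|}{L^2}+N^2\Big).\tag{13}$$
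This formula holds for any orthogonal model on $E$ in the chosen form with $L\|Y\|=O(1/\beta)$ and $h_0=f_1+O(1/L)$.

**Matching bounds.** Put
$$\delta=\frac{4m^2}{L^3\beta^2},\qquad \mathcal J_0=\frac{4m^3}{L^5\beta^2},\qquad X=\delta\hat X,\qquad\mu=\frac{\delta}{\sqrt L}\hat\mu .$$
Inserting the preceding estimates in (4) gives
$$\frac{\mathcal J}{\mathcal J_0}\ge(1-o(1))\Big(\|\hat X\|^2+\frac{\|\hat\mu\|^2}6\Big)-2\langle\hat X,D\rangle-o(1)\big(\|\hat X\|+\|\hat\mu\|\big).\tag{14}$$

For an upper bound, take the reference model and change only its transitions, to $\rho_se^{\delta D_s}$. By (12), its logit deviations are $\beta\rho_yM_tf_1+o(\beta N)$ in $L^2$. The $y$-coordinate of $\rho_yM_tf_1$ is zero, because $M_t$ is skew. So (9) and Lemma 3 give
$$\sum_y\mathbb E_yB_y=(1+o(1))\frac{\beta^2L\delta^2}{4m}\|D\|^2 .$$
The other non-negative terms of (4) are $O(\beta N^2)=o(\mathcal J_0)$. Together with (13), this shows that the competitor has $\mathcal J/\mathcal J_0=-\|D\|^2+o(1)$.

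Comparing with (14), every minimiser satisfies
$$\hat X=D+o(1),\qquad\hat\mu=o(1),\qquad\mathcal J=-\mathcal J_0\big(\|D\|^2+o(1)\big).\tag{15}$$
Since $\mathcal L-\mathcal L_{\rm ex}=\gamma\mathcal J$, these are the formulas of Theorem 2. ∎

## E THE DEFECT BREAKS THE MODEL

**Lemma 4.** *In case (b), some $x_s:=(T-\rho_s)^\top x$ is not a multiple of $d$. Consequently $D\neq0$, and every $\rho$-invariant subspace annihilated by all the $D_s$ lies in $E_1$.*

*Proof.* Restrict all operators to $E_0$. Operators in the algebra spanned by the $\rho_g$ commute with left translations, and the left translates of $\phi$ span $E_0$. Such an operator therefore vanishes if it kills $\phi$. If $x_s=c_sd$ for every $s$, it follows that
$$(T-\rho_s)^\top(I-T^\top)^{-1}T=c_sI .$$

Suppose that $c_s\ne0$. Then all three factors are invertible, and rearranging gives $T(T-\rho_s)^\top=c_s(I-T^\top)$. For $g\in G_0$, the trace of $\rho_g$ on $E_0$ is $m1_{g=1}-q$. Hence $\operatorname{tr}(T\rho_s^\top)=m/k-q$ for every letter, and the left side has trace zero. But $\operatorname{tr}(I-T^\top)>0$, since the spectral radius is below 1. So every $c_s$ is zero.

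Now let $\mathcal U=(I-T^\top)^{-1}TE_0$. Each $\xi\in\mathcal U$ satisfies $\rho_s^\top\xi=T^\top\xi$ for all letters. Thus $T^\top$ is isometric on $\mathcal U$, and $\xi=TT^\top\xi$. So $\mathcal U\subseteq TE_0$, with equality by dimension. This means that $(I-T^\top)\mathcal U=\mathcal U$, so $T^\top$ preserves $\mathcal U$. The bound on the spectral radius forces $\mathcal U=0$. Then $T$ vanishes on $E_0$, which is excluded in case (b).

Fix a letter for which $x_s$ is not a multiple of $d$. The compression of $D_s$ to $E_0$ is $\mathrm{skew}(x_sd^\top)$. It has rank two, and its range contains $d$.

Let $\mathcal U'\subseteq E$ be invariant and annihilated by $D_s$. The projection onto $E_0$ lies in the algebra spanned by the $\rho_g$. The image of $\mathcal U'$ under it is therefore an invariant subspace of $\mathcal U'$. This image is killed by $\mathrm{skew}(x_sd^\top)$, so it is orthogonal to $d$ and hence to every $\rho_gd$. These vectors span $E_0$, because $\phi=(I-T)d$. So the image is zero. ∎

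*Proof of Theorem 1(b).* Minimisers are inexact because their loss is below $\mathcal L_{\rm ex}$.

**Short words are read correctly.** By (15) and telescoping, $Wh_u+b=f_{y(u)}+O(\sigma+\delta|u|)$. The horizon is therefore at least $c/\delta$.

**A word of length $O(1/\delta)$ is misread.** For a word $u$, let $M_u$ be the sum of Appendix C with $X=D$, and write $\rho_u=\rho_{y(u)}$. Then
$$M_{uu'}=M_u+\rho_u^\top M_{u'}\rho_u .$$
Call $w$ *closed* if $y(w)=1$. For a fixed closed word, (15) gives $A_w=I+\delta M_w+o(\delta)$ on $E$. So for each fixed $a\ge0$,
$$A_w^{\lfloor a/\delta\rfloor}=e^{aM_w}+o(1).\tag{16}$$
Let $\mathcal H$ be the closure of the set of finite products of the operators $e^{aM_w}$, with $a\ge0$ and $w$ closed. A closed subsemigroup of a compact group is a group, so $\mathcal H$ is a compact group. Its fixed space is $\mathcal U=\bigcap_w\ker M_w$.

We claim that $\mathcal U\subseteq E_1$. Given $u$, choose $u'$ depending only on $y(u)$ such that $uu'$ is closed. For closed $w$,
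$$M_{uwu'}-M_{uu'}=\rho_u^\top M_w\rho_u,$$
so $\mathcal U$ is $\rho$-invariant. For $\xi\in\mathcal U$, the vector $M_u\xi=-\rho_u^\top M_{u'}\rho_u\xi$ depends only on $y(u)$, and so is bounded. Along random words, however,
$$\mathbb E\|M_t\xi\|^2=\frac t{mk}\sum_{g,s}\|D_s\rho_g\xi\|^2+O(1).$$
Hence every $D_s$ annihilates $\mathcal U$, and Lemma 4 proves the claim.

Choose $g\in G_0\setminus\{1\}$, so that $f_1-f_g\in E_0$. The Haar average of $Of_1$ over $O\in\mathcal H$ lies in $\mathcal U\subseteq E_1$. The continuous function
$$O\mapsto\langle f_1-f_g,\,Of_1\rangle$$
therefore has mean zero, and it equals 1 at $O=I$. So it is negative at some finite product $e^{a_rM_{w_r}}\cdots e^{a_1M_{w_1}}$, which can be chosen in terms of $(G,\Sigma)$ alone.

The word $w_1^{\lfloor a_1/\delta\rfloor}\cdots w_r^{\lfloor a_r/\delta\rfloor}$ spells $1$ and has length $O(1/\delta)$. By (16) and the estimates on $W$, $b$ and $h_0$, every minimiser gives $g$ a larger logit than $1$ on this word, once $L$ and $\beta$ are large.

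**Random words.** The conditional mean of $U_t-U_{t-1}$ is $(\mu+O(\|Y\|^2))U_{t-1}$. Since $U_n$ is orthogonal, (15) gives
$$\mathbb E\|U_n-I\|^2=2\operatorname{tr}(I-\mathbb EU_n)\le Cn\big(\|\mu\|+\|Y\|^2\big)\le\frac{Cn\delta}{\sqrt L}.$$
A misread word must have $\|U_n-I\|\ge c$. Markov's inequality gives the bound $Cn/(L^{7/2}\beta^2)$. ∎
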